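# Stable Linear Programs for Point Pattern Matching: The Exact Exponent for Generic Templates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rigid point pattern matching in $\mathbb R^d$ can be solved by a junction tree with cliques of $d+2$ template points, and hence by a linear program of size $O(S^{d+2})$ for a scene of $S$ points. We determine how far this exponent can be lowered. We fix the template and consider linear programs whose constraints do not depend on the scene. We require them to be *stable*: on scenes of bounded diameter, a small value must certify a nearly exact match, uniformly in $S$. For $d\ge2$ and a generic template with at least $d+3$ points, the smallest such program has size $\Theta(S^{d+1})$. The lower bound holds for every template in general position and uses no complexity assumption. The upper bound comes from a version of Menger's embedding theorem for probability measures. For a generic template with exactly $d+2$ points, or with at least three points on the line, the exponent $d+2$ cannot be lowered. Finally, level $r$ of the Lasserre hierarchy has an unbounded integrality gap whenever $2r<d$, for every template in general position with more than $3r$ points.

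**Index Terms**—Point pattern matching, graphical models, local consistency, extended formulations, distance geometry.

## 1 Introduction

Point pattern matching asks for a congruent, possibly jittered, copy of a template of $T$ points in a scene of $S$ points in $\mathbb R^d$. Caetano, Caelli, Schuurmans, and Barone [1] showed that a graphical model on a $(d+1)$-tree has the same exact matches as the fully connected model. Its cliques have $d+2$ vertices, so inference takes time $O(TS^{d+2})$. Here, we ask whether the exponent is a property of that model or of the problem.

### 1.1 Problem Description and Related Problems

The rigidity argument of [1] cannot give smaller cliques. A graph whose junction tree has cliques of size $d+1$ contains a vertex of degree at most $d$, and that vertex can be reflected without changing any edge length.

There are, however, other ways to reduce the cost of inference. One can enforce consistency among small overlapping clusters that do not form a tree [2], [3], introduce hidden variables, or add semidefinite constraints [4], [5]. The first two options lead to linear programs, as do many dynamic programs [6]. We therefore study the size of arbitrary linear programs, and then turn to semidefinite constraints.

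### 1.2 Related Literature

The closest work is that of McAuley, Caetano, and Barbosa [7], who proposed belief propagation on a ring of triangles for matching in the plane, at cost $O(TS^3)$ per iteration. Their analysis concerns noiseless planar scenes and gives no lower bound. The noiseless problem also has a direct $O(TS^d)$ algorithm [8], which does not accommodate jitter. Cabello, Giannopoulos, and Knauer [9] showed, under complexity assumptions, that the exponent must grow linearly with $d$. This leaves its value in any given dimension open. Delle Rose et al. [10] used reflections to show that a local test decides the congruence of two *whole* point clouds. Their method starts from the barycenter, which is unavailable in clutter.

We draw on several earlier ideas. Menger proved that a semimetric space with more than $d+3$ points embeds in $\mathbb R^d$ whenever all its $(d+2)$-point subsets do, and that there are exceptions with exactly $d+3$ points [11]. The use of harmonic polynomials to study measures that are odd under reflections is familiar from integral geometry [12]. Our passage from local relaxations to arbitrary linear programs adapts the entropy method of Chan et al. [13] and Lee et al. [14]. We include a proof because we need arbitrary alphabets and the exact exponent. Our semidefinite example is modeled on the knapsack and parity lower bounds of Grigoriev [15] and Schoenebeck [16].

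### 1.3 The Results

For a fixed generic template, the smallest stable linear program with scene-independent constraints has the following size (Theorem 2).

| Template | Model of [1] | Optimal size |
|---|---|---|
| $d\ge2$, $T\ge d+3$ | $O(S^{d+2})$ | $\Theta(S^{d+1})$ |
| $d\ge2$, $T=d+2$ | $O(S^{d+2})$ | $\Theta(S^{d+2})$ |
| $d=1$, $T\ge3$ | $O(S^3)$ | $\Theta(S^3)$ |

The first row is attained by making all clusters of $d+1$ points consistent with one another (Theorem 1). Two neighboring clusters may disagree by a reflection, and neither can detect this. We prove that, for a generic template with at least $d+3$ points, such reflections cannot be combined into a false match in a bounded scene.

## 2 Point Matching as a Linear Programming Problem

Let $P=(p_1,\dots,p_T)$ be the template, with labels $[T]=\{1,\dots,T\}$. It is in *general position* if $T\ge d+1$ and any $d+1$ of its points are affinely independent. It is *generic* if, in addition, its coordinates are algebraically independent over $\mathbb Q$. Almost every template with $T\ge d+1$ is generic. Throughout, $P$ is fixed and constants may depend on it.

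With the Gaussian potentials of [1], the cost of placing the template at $x=(x_1,\dots,x_T)$ is, up to a constant factor,

$$U(x)=\sum_{i<j}\big(|x_i-x_j|-|p_i-p_j|\big)^2. \tag{1}$$

For a compact set $X\subset\mathbb R^d$, let $\mathrm{OPT}(X)=\min_{x\in X^T}U(x)$. A *scene* is a list $c=(c_1,\dots,c_S)$ of distinct points. A map $f:[T]\to[S]$ has cost $U_c(f)=U(c_{f(1)},\dots,c_{f(T)})$.

### 2.1 Local Consistency

**Definition 1 (local family).** *For $k\ge2$, a $k$-local family on $X$ consists of probability measures $\mu_I$ on $X^I$, for $I\subseteq[T]$ with $|I|\le k$, such that $\mu_J$ is the marginal of $\mu_I$ whenever $J\subseteq I$. Its cost is obtained by integrating each term of (1) against $\mu_{\{i,j\}}$.*

On a scene, minimizing this cost is a linear program $L_k$ with $O(S^k)$ inequalities. It is the Sherali–Adams relaxation of the fully connected model with clusters of size $k$ [2].

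### 2.2 General Formulations

We use the standard model of [13], [17], together with a weak requirement of tolerance to jitter.

**Definition 2 (stable formulation).** *A formulation specifies, for each $S$, a polyhedron $Q$, a point $z_f\in Q$ for each map $f$, and an affine function $w_c$ for each scene $c$, such that $w_c(z_f)=U_c(f)$. Its size is the number of inequalities describing $Q$, with equations not counted. Its value on $c$ is $\inf_Q w_c$.*

*It is stable if, for all $\rho,\varepsilon>0$, there is $\eta>0$, independent of $S$, such that every scene with diameter at most $\rho$ and value less than $\eta$ has $\mathrm{OPT}<\varepsilon$.*

The variables need not be marginals, and $w_c$ may depend on the scene in any way.

The model of [1] is a stable formulation of size $O(S^{d+2})$ for every template in general position. Its consistent clique tables minimize the partial cost $U_{\rm tree}$ exactly. Adding nonnegative, otherwise unconstrained tables for the omitted edges gives $w_c(z_f)=U_c(f)$ without changing the value. Stability follows from

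$$U\le C_P\,U_{\rm tree}. \tag{2}$$

To see (2), work modulo isometries. By [1], $U_{\rm tree}$ vanishes only at $P$. Near $P$, both costs are comparable to the squared distance from $P$, since the $(d+1)$-tree is infinitesimally rigid. Both grow quadratically at infinity, and compactness covers the rest.

## 3 Sufficiency of Clusters of $d+1$ Points

In this section, $d\ge2$ and $P$ is generic. For a set $H$ of $d$ labels, let $R_H$ be the reflection in the hyperplane through the corresponding template points. A polynomial is *odd along* a vector $n$ if it changes sign under reflection in $n^\perp$. Let $\mathcal H$ be the space of harmonic polynomials, and $\mathcal H_m$ its homogeneous part of degree $m$.

### 3.1 Two Relevant Lemmas

The first lemma constructs Menger's exceptional configurations in the form we need.

**Lemma 1.** *For each set $K$ of $d+2$ labels, there are distinct points $y_i$, $i\in K$, with $R_{K\setminus\{i,j\}}y_i=y_j$ for all $i\ne j$. Thus $r_k(K)=|p_k-y_i|$ is the same for all $i\ne k$. The points can be chosen so that $r_k(K)^2$ is a nonzero rational function of $(p_i)_{i\in K}$ over $\mathbb Q$ that is translation invariant, homogeneous of degree two, and symmetric in the points other than $p_k$.*

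**Proof.** See Appendix A. □

The radii $r_k(K)$ describe a point that exists relative to any $d+1$ points of $K$, but not relative to all of them. The next lemma will show that this is the only obstruction, even for measures.

**Lemma 2.** *Let $Y_i\in\mathcal H_m$, $i\in K$, and suppose that every $Y_i-Y_j$ is odd along $y_i-y_j$. If $m\ne1$, all $Y_i$ are equal. If $m=1$, there is a constant $\kappa$ with $Y_i(x)-Y_j(x)=\kappa\,(y_i-y_j)\cdot x$ for all $i,j$.*

**Proof.** See Appendix A. □

### 3.2 Menger's Theorem for Measures

One more template point removes the obstruction.

**Lemma 3.** *Let $T\ge d+3$. For each set $I$ of $d+1$ labels, let $\nu_I$ be a compactly supported probability measure on $\mathbb R^d$. Suppose that, whenever $|I\cap J|=d$, the vector $(|y-p_h|)_{h\in I\cap J}$ has the same law for $y\sim\nu_I$ as for $y\sim\nu_J$. Then all $\nu_I$ are equal.*

**Proof.** See Appendix A. □

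For point masses, this is Menger's theorem applied to the template and one additional point.

### 3.3 Equivalence of the Local and Full Models

**Theorem 1.** *Let $d\ge2$ and let $P$ be generic with $T\ge d+3$. Suppose that a compact set $X$ carries a $(d+1)$-local family of cost zero. Then, for each set $I$ of $d+1$ labels, $\mu_I$-almost every assignment extends to an exact copy of $P$ in $X$. Moreover, $L_{d+1}$ is stable.*

**Proof.** See Appendix A. □

In a noiseless instance, any cluster assignment of positive weight in an optimal solution therefore determines an exact match. The match need not be unique.

## 4 Optimality of the Exponent

Call a compact set $X$ *$k$-deceptive* if it carries a $k$-local family of cost zero although $\mathrm{OPT}(X)>0$.

**Lemma 4.** *A $k$-deceptive set exists in each of the following cases:*

1. *$d\ge2$, $P$ is in general position, and $k=d$;*
2. *$d\ge2$, $P$ is generic, $T=d+2$, and $k=d+1$;*
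3. *$d=1$, $P$ is generic, $T\ge3$, and $k=2$.*

**Proof.** See Appendix A. □

In the first two cases, $X$ is a union of concentric spheres. Fine samples of a deceptive set show that $L_k$ is not stable. They also constrain every other formulation.

**Lemma 5.** *If a $k$-deceptive set exists, every stable formulation has size $\Omega(S^{k+1})$.*

**Proof.** See Appendix A. □

Together, these results give the exponent.

**Theorem 2.** *If $d\ge2$ and $P$ is in general position, every stable formulation has size $\Omega(S^{d+1})$. If $P$ is generic and $T\ge d+2$, the optimal size of a stable formulation is $\Theta(S^{d+1})$ when $d\ge2$ and $T\ge d+3$, and $\Theta(S^{d+2})$ when $T=d+2$ or $d=1$.*

**Proof.** The lower bounds follow from Lemmas 4 and 5. The upper bounds follow from Theorem 1 and Section 2.2. □

## 5 Semidefinite Constraints

For $2r\le d$, let $L_{d,r}$ be $L_d$ with the additional requirement

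$$\sum_{|I|,|J|\le r}\int\phi_I(x_I)\phi_J(x_J)\,d\mu_{I\cup J}\ge0\quad\text{for all real functions }\phi_I. \tag{3}$$

This relaxation is at least as strong as level $r$ of the Lasserre hierarchy [4] in the assignment variables.

**Theorem 3.** *Let $P$ be in general position, let $2\le2r<d$, and let $T>3r$. For every $C>0$, there is a scene on which $\mathrm{OPT}$ exceeds $C$ times the value of $L_{d,r}$.*

**Proof.** See Appendix A. □

By (2), the gap of Lasserre level $r$ is bounded once $2r\ge d+2$. For templates in general position with $T\ge3d/2$, the first level with a bounded gap is thus $\lceil d/2\rceil$ or $\lceil d/2\rceil+1$. Semidefinite constraints save at most one level over what the junction tree already guarantees.

## 6 Discussion and Future Work

Our size bounds concern the dependence on $S$. The program $L_{d+1}$ has $\binom T{d+1}$ largest clusters, while the junction tree has only $T-d-1$. The lower bounds apply when the scene enters through the objective alone, as it does in [1]. They do not cover algorithms that first merge or discard scene points.

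The stability in Theorem 1 comes from compactness. We obtain neither an explicit dependence of $\eta$ on $\varepsilon$ nor a bounded integrality gap for $L_{d+1}$. We also do not know whether general position can replace genericity when $T\ge d+3$. For $T=d+2$, Appendix B gives a template in general position on which $L_{d+1}$ fails even for a finite scene without jitter.

## 7 Conclusion

For generic templates, the exponent of the junction tree model can be lowered by exactly one among stable linear formulations, provided that $d\ge2$ and $T\ge d+3$. It cannot be lowered when $T=d+2$, or on the line with $T\ge3$. In dimension two and higher, the dividing line between these cases is the one in Menger's embedding theorem.

## Appendix A

**Proof of Lemma 1.** Let $\chi$ be the indicator of one label of $K$. By general position, $\chi$ is not the restriction of an affine function. Let $\ell_i(x)=b_i\cdot x+\beta_i$ be the affine function with $\ell_i(p_k)=\chi_k$ for $k\in K\setminus\{i\}$. Then $\ell_i-\ell_j$ is nonzero and vanishes on the mirror of $R_{K\setminus\{i,j\}}$. Any other non-affine choice of $\chi$ multiplies all $\ell_i$ by a nonzero constant and adds a common affine function.

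Every configuration $b=(b_i)$ in general position arises in this way, up to translation and scaling. Indeed, choose the $\beta_i$ so that the $\ell_i$ are nowhere all equal. Let $p_k$ be the unique point at which all $\ell_i$ with $i\ne k$ agree, and let $\chi_k$ be their common value. For $j,k\ne i$, the number $(\ell_j-\ell_i)(p_k)$ is nonzero exactly when $j=k$. Hence the $p_k$ are in general position.

Since $b$ is a rational function of the template over $\mathbb Q$, we obtain the following principle.

(∗) *Consider a property of $b$ that is invariant under translation and scaling and asserts full column rank of a matrix with entries in $\mathbb Q(b)$. If it holds at one configuration where the entries are defined, it holds for every generic template.*

Now solve the $d+2$ linear equations

$$b_i\cdot y+\tfrac s2|b_i|^2+\alpha=-\beta_i\qquad(i\in K) \tag{4}$$

for $(y,s,\alpha)$. The matrix is invertible exactly when the $b_i$ lie on no sphere or hyperplane, which holds by (∗). If $s=0$, all $\ell_i$ agree at $y$. Then $y$ lies on every facet hyperplane of a simplex, which is impossible. So $s\ne0$, and the points $y_i=y+sb_i$ satisfy

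$$|x-y_i|^2+2s\,\ell_i(x)=|x-y|^2-2s\alpha. \tag{5}$$

The bisector of $y_i$ and $y_j$ is therefore $\{\ell_i=\ell_j\}$, as required.

Conversely, requiring the left side of (5) to be independent of $i$, for some $s\ne0$, leads back to (4). So the $y_i$ do not depend on $\chi$, and their construction commutes with similarities and relabelings. This gives the invariance properties of $r_k(K)^2$. It is rational by (4), and it is nonzero at the example of Appendix B. □

**Proof of Lemma 2.** Recall that $y_i-y_j=s(b_i-b_j)$. Call a family of polynomials *admissible* if each $Y_i-Y_j$ is odd along $b_i-b_j$.

For $m=0$, an odd constant is zero. For $m=1$, we have $Y_i-Y_j=\kappa_{ij}(b_i-b_j)\cdot x$. By (∗), no three $b_i$ are collinear, so summing around triangles shows that all $\kappa_{ij}$ agree.

For $m\ge2$, the assertion is a rank condition. By (∗), it suffices to find, in each $\mathbb R^n$ with $n\ge2$ and for each $m\ge2$, one configuration of $n+2$ distinct points whose admissible families in $\mathcal H_m$ are constant. We use induction on $n$.

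*The plane.* The elements of $\mathcal H_m$ that are odd along $e^{\mathrm i\theta}$ form a line $E(\theta)$. Two such lines coincide exactly when the angles differ by a multiple of $\pi/m$. Put $\omega=e^{\mathrm i\pi/m}$ and

$$(b_0,b_1,b_2,b_3)=(0,\ 1,\ 1+\omega,\ 2+\omega).$$

The consecutive differences $Y_{i+1}-Y_i$ lie in $E(0)$, so all differences do. The vectors $b_2-b_0$, $b_3-b_0$, and $b_3-b_1$ have arguments strictly between $0$ and $\pi/m$. Hence $Y_2=Y_0=Y_3=Y_1$.

*From $n$ to $n+1$.* Let $b'_1,\dots,b'_{n+2}$ be generic in $\mathbb R^n$. Every polynomial is uniquely a sum of homogeneous harmonic polynomials times powers of $|x|^2$, and this decomposition commutes with linear reflections. By induction, every admissible polynomial family for $b'$ therefore has the form $Y+(b_i'\cdot x)Z(|x|^2)$.

In $\mathbb R^{n+1}$, with coordinates $(x,t)$, take $b_0=0$ and $b_i=(b_i',1)$. Let $(Y_i)$ be admissible in $\mathcal H_m$, normalized so that $Y_0=0$. Expanding in powers of $t$ gives, for $i\ge1$,

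$$Y_i=Y+(b_i'\cdot x)Z,\qquad Z=\sum_lz_l|x|^{2l}t^{m-1-2l},$$

with $Y$ homogeneous of degree $m$. The differences $b_i'-b_j'$ span $\mathbb R^n$, so $x_1Z$ is harmonic. This means that

$$(2l+2)(2l+2+n)z_{l+1}=-(m-1-2l)(m-2-2l)z_l.$$

Thus $Z=\kappa Z_0$ for a fixed nonzero $Z_0$ whose coefficients alternate in sign.

The remaining conditions say that $Y+\kappa(b_i'\cdot x)Z_0$ is odd along $(b_i',1)$. They are linear in $(Y,\kappa)$, with coefficients that are rational in $b'$ and have no real poles. To show that they force $(Y,\kappa)=0$ for generic $b'$, it suffices to do so for one $b'$. We take $b_i'=-\cot\theta_i\,e_1$ for $i=1,2,3$, with $\theta_i\in(0,\pi)$.

Restrict to the plane $(t,x_1)=\varrho(\cos\theta,\sin\theta)$, and take the degree-$m$ harmonic component in this plane. By the alternation of signs, $x_1Z_0$ does not vanish at $(t,x_1)=(1,\mathrm i)$, so it is not divisible by $t^2+x_1^2$. Since it is odd in $x_1$, its component is $\gamma\varrho^m\sin m\theta$ with $\gamma\ne0$. Write the component of $Y$ as $\varrho^m(A\cos m\theta+B\sin m\theta)$. An odd polynomial vanishes on the mirror, which here is the line $\theta=\theta_i$. Hence

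$$A\cos m\theta_i+B\sin m\theta_i-\kappa\gamma\cot\theta_i\sin m\theta_i=0\qquad(i=1,2,3).$$

The functions $\cos m\theta$, $\sin m\theta$, and $\cot\theta\sin m\theta$ are linearly independent on $(0,\pi)$: evaluate a relation at $\pi/m$, and then divide by $\sin m\theta$. We can therefore choose the $\theta_i$ so that this system is nonsingular and $(\theta_1-\theta_2)/\pi$ is irrational. Then $\kappa=0$. Now $Y$ is odd under two reflections whose product has infinite order. It vanishes on infinitely many hyperplanes, so $Y=0$. □

**Proof of Lemma 3.** Call linear functionals $\Lambda_I$ on a space of polynomials *compatible* if $\Lambda_I(h)=\Lambda_J(h)$ whenever $|I\cap J|=d$ and $h\circ R_{I\cap J}=h$. The distances to the points of $I\cap J$ determine a point up to $R_{I\cap J}$. Integration against the $\nu_I$ is therefore compatible.

*Step 1: harmonic polynomials and $d+2$ labels.* Let $(\Lambda_I)$ be compatible on $\mathcal H$. Fix a set $K$ of $d+2$ labels and write $\Lambda_i=\Lambda_{K\setminus\{i\}}$. We claim that, for some constant $\kappa_K$,

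$$\Lambda_i(h)-\Lambda_j(h)=\kappa_K\big(h(y_i)-h(y_j)\big)\qquad(h\in\mathcal H). \tag{6}$$

If the $\Lambda_i$ are not all equal, let $m$ be the least degree in which they differ. Represent their restrictions to $\mathcal H_m$ by $Y_i\in\mathcal H_m$, using an orthogonally invariant inner product. Let $R=R_{K\setminus\{i,j\}}$ have linear part $R^0$. For $h\in\mathcal H_m$, the polynomial $h+h\circ R$ is $R$-invariant, and it differs from $h+h\circ R^0$ by a harmonic polynomial of lower degree. So $\Lambda_i-\Lambda_j$ annihilates $h+h\circ R^0$, which says that $Y_i-Y_j$ is odd along $y_i-y_j$.

By Lemma 2, $m=1$ and (6) holds on $\mathcal H_1$ for some $\kappa_K$. The functionals $h\mapsto\Lambda_i(h)-\kappa_Kh(y_i)$ are again compatible, and they agree in degrees zero and one. By the same argument, they agree in every degree. This proves (6).

*Step 2: one more label.* Let $H$ have $d$ labels, and let $a,b,c$ be three others. Write $Ha$ for $H\cup\{a\}$, and so on. Apply (6) to each term of

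$$(\Lambda_{Ha}-\Lambda_{Hb})+(\Lambda_{Hb}-\Lambda_{Hc})+(\Lambda_{Hc}-\Lambda_{Ha})=0.$$

This gives a linear relation among point evaluations on $\mathcal H$. Evaluations at distinct points are independent when $d\ge2$. Indeed, for suitable orthonormal $e,e'$, the function $(e+\mathrm ie')\cdot x$ separates the points, and every polynomial in it is harmonic.

If $\kappa_{Hab}\ne0$, a point from the first term must therefore occur in another term. For $h\in H$, this gives $r_h(Hab)=r_h(Hac)$, after exchanging $a$ and $b$ if necessary. Since $P$ is generic, the squares of the two sides agree as rational functions. So $r_h(Hab)^2$ does not depend on $p_b$, and by symmetry it depends only on $p_h$. Translation invariance makes it constant, and homogeneity makes it zero. This contradicts Lemma 1.

Hence $\Lambda_{Ha}=\Lambda_{Hb}$. Any two sets of $d+1$ labels are connected by such exchanges, so compatible functionals on $\mathcal H$ are all equal.

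*Step 3: all polynomials.* Let $V_n$ be the kernel of $\Delta^n$ on polynomials, so that $V_0=0$. Suppose that the $\nu_I$ agree on $V_n$. The map $\Delta^n:V_{n+1}\to\mathcal H$ is surjective, has kernel $V_n$, and commutes with isometries. For a fixed $I_0$, the differences $\nu_I-\nu_{I_0}$ thus induce functionals on $\mathcal H$. These are compatible, because a reflection-invariant polynomial has an invariant preimage, obtained by averaging. By Step 2, they vanish, so the $\nu_I$ agree on $V_{n+1}$.

By induction, all moments agree. The supports are compact, so the measures agree. □

**Proof of Theorem 1.** Let $|I|=d+1$. Under $\mu_I$, there is almost surely a unique isometry $g_I$ with $x_i=g_Ip_i$ for $i\in I$. Fix $o\in\mathbb R^d$, and let $\nu_I$ be the law of $g_I^{-1}o$. Since $|g_I^{-1}o-p_i|=|o-x_i|$ for $i\in I$, these measures satisfy the hypotheses of Lemma 3. They are therefore equal.

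Take any label $a$ and any set $J\ni a$ of $d+1$ labels. Then $|o-g_Ip_a|=|g_I^{-1}o-p_a|$ has the same law as $|o-x_a|$ under $\mu_J$. So $g_Ip_a$ almost surely avoids any given ball about $o$ that misses $X$. Countably many such balls cover the complement of $X$. Hence $g_IP\subseteq X$ almost surely.

Suppose that $L_{d+1}$ is not stable. After translation, there are scenes in a fixed ball with $\mathrm{OPT}\ge\varepsilon$ and with local families whose costs tend to zero. Along a subsequence, the scenes converge to a compact set $X$ in Hausdorff distance, and the measures converge weakly. The limit is a $(d+1)$-local family of cost zero on $X$, so $\mathrm{OPT}(X)=0$. This contradicts the continuity of $\mathrm{OPT}$ in Hausdorff distance. □

**Proof of Lemma 4.** For the first two cases, we find positive radii $r_1,\dots,r_T$ with two properties:

- (A) For each set $I$ of $k$ labels, some point $y_I$ has $|p_i-y_I|=r_i$ for all $i\in I$.
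- (B) There are no point $y$ and map $\sigma:[T]\to[T]$ with $|p_i-y|=r_{\sigma(i)}$ for all $i$.

Let $X$ be the union of the spheres with these radii about the origin. By (B), $\mathrm{OPT}(X)>0$. Let $\mu_I$ be the law of $(O(p_i-y_I))_{i\in I}$ for a uniformly random orthogonal matrix $O$. Its marginal on $J\subseteq I$ is the invariant measure on tuples with Gram matrix

$$\Big(\tfrac12\big(r_i^2+r_j^2-|p_i-p_j|^2\big)\Big)_{i,j\in J}. \tag{7}$$

These tuples form a single orbit of the orthogonal group, so the marginal does not depend on $I$. This gives a $k$-local family of cost zero.

*Case 1.* Choose $z$ outside all hyperplanes spanned by template points. For $r$ near $(|p_i-z|)_i$, the matrices (7) with $|J|=d$ are positive definite. They are realized by vectors in $\mathbb R^d$, which gives (A).

Fix $\sigma$, and suppose that it takes $q$ values on the first $d+1$ labels. A point $y$ violating (B) is equidistant from points with the same value. By general position, this confines $y$ to a fixed affine subspace of dimension $q-1$. So $q$ coordinates of $r$ lie in a Lipschitz image of that subspace, which is a null set in $\mathbb R^q$. Thus almost every $r$ satisfies (B).

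*Case 2.* The radii of Lemma 1 satisfy (A). For fixed $\sigma$, subtracting the equations $|p_i-y|^2=r_{\sigma(i)}^2$ for the first $d+1$ labels determines $y$ rationally. The solvability of all the equations is thus equivalent to the vanishing of certain rational functions of $P$ over $\mathbb Q$. At the template of Appendix B, these functions are defined and do not all vanish. So they do not all vanish at a generic template.

*Case 3.* Let $X=\{2p_a+p_i:a\ne i\}$. For labels $i\ne j$, draw $a$ uniformly from $[T]\setminus\{i\}$ and put $x_i=2p_a+p_i$. Put $x_j=2p_a+p_j$ if $a\ne j$, and $x_j=2p_i+p_j$ if $a=j$. Then $|x_i-x_j|=|p_i-p_j|$, and $x_j$ is uniform on $\{2p_a+p_j:a\ne j\}$. This is a 2-local family of cost zero.

Suppose that $x_i=2p_{a_i}+p_{b_i}$ is a copy, so that $x_i-x_j=\pm(p_i-p_j)$ with one common sign. By genericity, we may compare coefficients of the $p_i$. Modulo two, we get $\{b_i,b_j\}=\{i,j\}$ for all $i\ne j$, and hence $b_i=i$. With the plus sign, all $a_i$ equal one label $a$, contradicting $a_a\ne a$. With the minus sign, the pair $\{a_i,i\}$ is independent of $i$, which is impossible for $T\ge3$. □

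**Proof of Lemma 5.** Let $X$ be $k$-deceptive. Take $\eta$ from Definition 2 with $\rho=\operatorname{diam}X+1$ and $\varepsilon=\mathrm{OPT}(X)/2$. Rounding to a fine finite net $A\subseteq X$ gives a $k$-local family on $A$ of cost at most $\eta/2$. Let $D_I$ be its densities with respect to the uniform measures, and define

$$D=\sum_{|J|\le k}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}D_I$$

on $A^T$. By consistency, the inner sum has mean zero in each variable of $J$. Inclusion–exclusion then gives $\mathbb E[D\mid x_I]=D_I\ge0$ for $|I|\le k$. In particular, $\mathbb E[D\,(U-\eta)]\le-\eta/2$. Put $\lambda=\max|D|$ and $M=1+\max_{X^T}U$, and choose $\gamma\in(0,1)$ with $\lambda\gamma(1+M)\le\eta/4$. None of these quantities depends on $S$.

*The scenes.* Let $N=\lfloor S/T\rfloor$, and identify $TN$ of the scene indices with $[T]\times[N]$. Consider only maps $f$ with $f(i)\in\{i\}\times[N]$, and identify each with its image. For a table $\xi\in A^{[T]\times[N]}$, write $\xi_f=(\xi_{f(i)})_i$. Choose a scene $c(\xi)$ of distinct points, placing each indexed point near its table entry and the remaining points near $A$. For small enough perturbations, its diameter is at most $\rho$, its optimum is at least $\varepsilon$, and $|U_{c(\xi)}(f)-U(\xi_f)|\le\gamma$.

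Let the formulation have size $n$. Stability gives $w_{c(\xi)}\ge\eta$ on $Q$. By Farkas' lemma, $w_{c(\xi)}-\eta$ is a nonnegative combination of the $n$ slacks and the constant one. Evaluating at $z_f$ gives a factorization in the manner of Yannakakis [18]:

$$U_{c(\xi)}(f)-\eta=\sum_{l=0}^na_l(f)h_l(\xi),\qquad a_l,h_l\ge0. \tag{8}$$

Take $\xi$ uniformly at random. Discard the zero terms, normalize so that $\mathbb Eh_l=1$, and put $B_l=\max h_l\ge1$. Then $\sum_la_l(f)\le M$ and $a_l(f)\le M/B_l$.

*Approximation by few coordinates.* Fix $h=h_l$. For a set $J$ of table positions, let $h^J=\mathbb E[h\mid\xi_J]$ and $\mathcal E(J)=\mathbb E[h^J\log h^J]$, which lies in $[0,\log B_l]$. Start with $J=\emptyset$. Replace $J$ by $J\cup f$ as long as some $f$ increases $\mathcal E$ by more than $\gamma^2/2$. The final set $J=J_l$ has at most $2T\gamma^{-2}\log B_l$ elements.

The increment $\mathcal E(J\cup f)-\mathcal E(J)$ is the relative entropy of $h^{J\cup f}$ with respect to $h^J$. Pinsker's inequality therefore gives $\mathbb E|h^{J\cup f}-h^J|\le\gamma$ for every $f$. Consequently,

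$$\mathbb E[D(\xi_f)h]=\mathbb E[D(\xi_f)h^{J\cup f}]\ge\mathbb E[D(\xi_f)h^J]-\lambda\gamma.$$

The last expectation is always at least $-\lambda$. It is nonnegative when $|J\cap f|\le k$, because then $\mathbb E[D(\xi_f)\mid\xi_J]\ge0$.

*Counting.* Multiply (8) by $D(\xi_f)$ and average over $\xi$. This gives

$$-\frac\eta2+\lambda\gamma\ge-\lambda\gamma M-\lambda M\sum_l\frac{\mathbf 1[\,|J_l\cap f|>k\,]}{B_l}.$$

For uniform $f$, the event $|J_l\cap f|>k$ has probability at most $(|J_l|/N)^{k+1}$. Averaging over $f$, we obtain

$$\frac\eta4\le\lambda M(n+1)\Big(\frac{2T}{\gamma^2N}\Big)^{k+1}\sup_{B\ge1}\frac{(\log B)^{k+1}}B.$$

The supremum is finite, so $n=\Omega(N^{k+1})$. □

**Proof of Theorem 3.** We first construct a false solution to the linearized problem. Let

$$q(z)=\sum_{i<j}\frac{\big((p_i-p_j)\cdot(z_i-z_j)\big)^2}{|p_i-p_j|^2},\qquad z\in(\mathbb R^d)^T,$$

and let $V=\{q=0\}$ be the space of infinitesimal motions. Put $V_I=\{v\in V:v_i=0\text{ for }i\in I\}$, and let $W_I\subseteq V^*$ be its annihilator. For $u\in V^\perp$ and $m\in\mathbb Z^T$, define functionals on $V$ by $\theta_i(v)=u_i\cdot v_i$ and $\theta(m)=\sum_im_i\theta_i$.

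*Step 1: the choice of $u$.* We choose $u$ so that

$$|I|\le d-1\ \text{ and }\ \theta(m)\in W_I\quad\Longrightarrow\quad m\text{ is constant outside }I. \tag{9}$$

Suppose that $m_i\ne m_j$ with $i,j\notin I$. Enlarge $I$ to $d-1$ labels, avoiding $i$ and $j$, and let $v$ be an infinitesimal rotation about their affine span. General position gives $(p_i-p_j)\cdot v_i=(p_i-p_j)\cdot v_j\ne0$. Hence $(m_lv_l)_l\notin V$, and $\theta(m)(v)\ne0$ for all $u$ outside a hyperplane of $V^\perp$. Avoiding countably many hyperplanes gives (9). In particular,

$$\theta_i\notin W_I\quad\text{whenever }i\notin I\text{ and }|I|\le d-1. \tag{10}$$

Put $a_1=1/2$ and $a_i=0$ for $i>1$, and let $Z_i=\{z\in\mathbb R^d:u_i\cdot z\in a_i+\mathbb Z\}$. Every $z\in\prod_iZ_i$ has $|u\cdot z|\ge1/2$. Since $u\perp V$, it follows that $q(z)\ge q_0$ for a constant $q_0>0$.

*Step 2: a local family.* Fix $\delta>0$. By the *spectrum* of a function, we mean the support of its Fourier transform, with characters $e^{2\pi\mathrm i\omega(v)}$. Choose the following, in order:

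- a nonnegative trigonometric polynomial $w$ on $\mathbb R/\mathbb Z$ of mean one with $\int\operatorname{dist}(t,\mathbb Z)^2w(t)\,dt\le\delta$, such as a Fejér kernel;
- a Schwartz probability density $\psi$ on $\mathbb R^d$ with bounded spectrum and second moment at most $\delta$;
- a real Schwartz function $\beta$ on $V$ with $\int\beta^2=1$ and spectrum in the ball of radius $\tau\le1$, where $\tau$ is small enough for the arguments below.

Put $w_i(v)=w(\theta_i(v)-a_i)$. For $|I|\le d$, draw $v$ with density $\beta^2\prod_{i\in I}w_i$. Output $z_i=v_i+\zeta_i$ for $i\in I$, where the $\zeta_i$ are independent with density $\psi$.

These laws are consistent. Fix $i\in I$ and a coset of $V_{I\setminus\{i\}}$. On it, the $v_j$ and $w_j$ with $j\in I\setminus\{i\}$ are constant. The restriction of $\beta^2$ has spectrum within $2\tau$ of zero. By (10), all frequencies of $w_i-1$ lie farther away when $\tau$ is small. So $\beta^2(w_i-1)$ integrates to zero on the coset. This proves consistency and, by induction on $|I|$, total mass one.

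For the same reason, $\theta_i$ is uniform modulo one under $\beta^2$. It therefore has density $w(\cdot-a_i)$ under $\beta^2w_i$, and $\mathbb E\operatorname{dist}(v_i,Z_i)^2=O(\delta)$.

*Step 3: positivity.* We verify (3) for bounded measurable $\phi_I$. Let $\mathbb E_i$ average over $\zeta_i$, and write

$$\phi_I(v_I+\zeta_I)=\sum_{B\subseteq I}\phi_{I,B},\qquad\phi_{I,B}=\prod_{i\in B}(1-\mathbb E_i)\prod_{i\in I\setminus B}\mathbb E_i\ \phi_I.$$

For fixed $v$, components with different $B$ are orthogonal. We may therefore fix $B$, the noise $\zeta_B$, and a coset of $V_B$. On this coset, the $w_i$ with $i\in B$ are nonnegative constants. With $F_I=\beta\phi_{I,B}$, it remains to show that

$$\sum_{I,J\supseteq B}\int F_IF_J\prod_{i\in(I\cup J)\setminus B}w_i\ \ge0, \tag{11}$$

where $|I|,|J|\le r$. Identify the coset with $V_B$, and restrict all functionals to $V_B$.

The function $\phi_{I,B}$ depends only on the $v_i$ with $i\in I\setminus B$, and it has been convolved with the noise density in each of them. Hence $\widehat F_I$ is supported in

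$$\Sigma_I=\{\omega:|\omega|\le C_1,\ \operatorname{dist}(\omega,W_I)\le\tau\},$$

where $C_1$ is independent of $\tau$ and of the $\phi_I$.

On the coset, write $w_i=\sum_nc_i(n)e^{2\pi\mathrm in\theta_i}$, so that $c_i(0)=1$. The function $c(m)=\prod_{i\notin B}c_i(m_i)$ is positive definite, since it lists the Fourier coefficients of a nonnegative function on a torus. By Plancherel's theorem, the left side of (11) equals

$$\sum_{I,J}\ \sum_{m\in\mathbb Z^{(I\cup J)\setminus B}}c(m)\int\widehat F_I(\omega)\,\overline{\widehat F_J(\omega+\theta(m))}\,d\omega. \tag{12}$$

On the disjoint union of the $\Sigma_I$, relate $(I,\omega)$ to $(J,\omega')$ if $\omega'-\omega=\theta(m)$ for an integer vector $m$ supported on $(I\cup J)\setminus B$. By (10), the $\theta_i$ involved are linearly independent on $V_B$. So $m$ is unique and is bounded independently of $\tau$.

This relation is transitive. Suppose that $(J,\omega')$ is related to $(K,\omega'')$ through $m'$. Then $\theta(m+m')$ is within $2\tau$ of $W_{I\cup K}$. Only finitely many vectors $m+m'$ can occur, so for small $\tau$ we have $\theta(m+m')\in W_{I\cup K}$. Since $|I\cup K|\le2r\le d-1$, (9) shows that $m+m'$ is constant outside $I\cup K$. Since $T>3r$, some label lies outside $I\cup J\cup K$, so that constant is zero.

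We thus have an equivalence relation with classes of bounded size, and the vectors $m$ add along chains. On each class, the coefficients in (12) form a matrix $\big(c(m_y-m_x)\big)_{x,y}$, which is positive semidefinite. The relation consists of finitely many partial translations, so averaging an integrand over each class preserves its integral. Therefore (12) is the integral of the quadratic form of each class divided by the size of that class. This proves (11).

*Step 4: the scene.* Round each $z_i$ to the nearest point $z_i'$ of a sufficiently large finite set $A_i\subset Z_i$, so that $\mathbb E|z_i'-v_i|^2=O(\delta)$. Coordinatewise maps preserve consistency and (3). Each term of $q$ vanishes at $v$, so the expected terms of $q(z')$ sum to $O(\delta)$.

Take the scene $\bigcup_i(p_i+\epsilon A_i)$, and let $\epsilon\to0$. The outputs $p_i+\epsilon z_i'$ give a feasible solution of $L_{d,r}$ of cost $\epsilon^2(O(\delta)+o(1))$.

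A true assignment sends each label $i$ to a point near some $p_{\sigma(i)}$. If $\sigma$ changes a template distance, the cost stays bounded away from zero. Otherwise, $\sigma$ is a distance-preserving permutation, and relabeling reduces to $\sigma=\mathrm{id}$ without changing the cost. The cost is then $\epsilon^2(q(z)+o(1))$ for some $z\in\prod_iA_i$. Hence $\mathrm{OPT}\ge\epsilon^2(q_0-o(1))$. Since $q_0$ does not depend on $\delta$, the ratio is unbounded. □

## Appendix B

We work through one example. Let $d\ge2$, and let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin, so that $v_i\cdot v_j=-1/d$ for $i\ne j$. The template consists of these vertices and their center, which has label $*$. It is in general position.

In the proof of Lemma 1, let $\chi$ indicate the center. Then $\ell_*=0$ and $\ell_j(x)=1+d\,v_j\cdot x$. The gradients form a simplex with its center, so (4) is nonsingular. Equation (5) holds with

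$$s=-2/d^2,\qquad y_*=0,\qquad y_j=-(2/d)v_j.$$

The radii are $1$ for the vertices and $2/d$ for the center.

No point $y$ has all its distances to the template in $\{1,2/d\}$. The average of $|y-v_j|^2$ is $1+|y|^2$, and both radii are at most one, so $y=0$. But then its distance to the center is zero. This is the fact used in Case 2 of Lemma 4.

The example also gives a finite deceptive scene, consisting of the $2d+2$ points $v_j$ and $-(2/d)v_j$. It contains no copy of the template, by the preceding paragraph. For a set $I$ of at most $d+1$ labels, choose a uniformly random injection $\pi:I\to\{0,\dots,d\}$. Send each vertex label $i$ to $v_{\pi(i)}$, and send $*$ to $-(2/d)v_{\pi(*)}$. These laws are consistent. They preserve all distances, because $|v_i+(2/d)v_j|=1$ for $i\ne j$. Hence $L_{d+1}$ has value zero.

In the plane, the template is an equilateral triangle with its center, and the scene is the six vertices of a regular hexagon.
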